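# Sharp Lower Bounds for Convex Sparse Coding and Gaussian Correlation Inequalities of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the amount of Gaussian noise absorbed by a convex coding method, measured by an exponential moment of any admissible order, is subadditive in the dictionary. When there are no more atoms than dimensions, this gives the exact exponent in the lower bound for sparse coding of noisy data, attained by orthonormal atoms. The underlying result extends Royen's Gaussian correlation inequality to the $L_p$-norms of the Ornstein–Uhlenbeck operator, in the exact range of real $p$, and to the Laplace transform of the squared distance to a convex set. All these inequalities follow from one parabolic comparison principle.

## 1 Introduction

Sparse coding represents a vector $x\in\mathbb R^N$ as $Dy$, where $D=[d_1,\dots,d_K]\in\mathbb R^{N\times K}$ is a dictionary. The code $y$ is usually found by solving a convex problem

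$$L_S(x)=\inf_{y\in\mathbb R^K}\Big\{\tfrac12\|x-Dy\|^2+h(y)\Big\}. \tag{1}$$

Here the penalty $h:\mathbb R^K\to[0,\infty]$ is convex and lower semicontinuous, with $h(0)=0$. We call $S=(D,h)$ a *coding scheme* and $L_S$ its loss. The method of Olshausen and Field [10] has $h(y)=\gamma\|y\|_1$. The sum $S_1+\dots+S_m$ of schemes $S_j=(D_j,h_j)$ has dictionary $[D_1,\dots,D_m]$ and penalty $\sum_jh_j(y_j)$.

Maurer, Pontil and Baldassarre [6] proved that no dictionary achieves both sparsity and accuracy on data which avoid all low dimensional subspaces. Their first example is the noisy generative model $X=Y+G$, where $G$ is a standard Gaussian vector and the signal $Y$ is arbitrary and independent of $G$. (Other noise levels are obtained by rescaling $h$.) By counting supports they show that a good sparse representation of $X$ is exponentially unlikely.

We ask for the true exponent, and for the dictionary which attains it. The difficulty is that atoms can cooperate: two nearly parallel atoms span a direction with which neither is correlated. We show that for convex penalties such cooperation never helps.

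For a random variable $\xi$ and real $p\neq0$ write

$$E_p[\xi]=-\frac1p\ln Ee^{-p\xi},\qquad E_0[\xi]=E\xi .$$

For $\lambda>-1$ we have $E_\lambda[\|G\|^2/2]=Nc_\lambda$, where $c_\lambda=\ln(1+\lambda)/(2\lambda)$ and $c_0=1/2$.

**Definition 1** For $\lambda>-1$ the *gain of order $\lambda$* of a coding scheme $S$ is

$$V_\lambda(S)=Nc_\lambda-\inf_{b\in\mathbb R^N}E_\lambda[L_S(b+G)].$$

Positive orders control the lower tail of the loss. Conditioning on $Y$ gives, for $\lambda>0$,

$$Ee^{-\lambda L_S(Y+G)}\le(1+\lambda)^{-N/2}e^{\lambda V_\lambda(S)}. \tag{2}$$

We will see that for even $h$ the infimum in the definition is attained at $b=0$.

*Example 1 (Subspace)* If $h=0$, then $V_\lambda(S)=c_\lambda\operatorname{rank}D$. We can therefore regard $V_\lambda/c_\lambda$ as an effective dimension.

*Example 2 (Single atom)* Let $D$ be one unit vector, let $\phi$ be an even penalty on $\mathbb R$, and put

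$$\ell(t)=\inf_{y\in\mathbb R}\big\{\tfrac12(t-y)^2+\phi(y)\big\}. \tag{3}$$

Then $V_\lambda(D,\phi)=c_\lambda-E_\lambda[\ell(g)]$, where $g$ is a standard normal variable.

**Theorem 1** *For all coding schemes $S_1,\dots,S_m$ in $\mathbb R^N$ and every $\lambda>-1$,*

$$V_\lambda(S_1+\dots+S_m)\le V_\lambda(S_1)+\dots+V_\lambda(S_m).$$

*Equality holds if the ranges of the dictionaries are mutually orthogonal.*

No incoherence, conditioning or symmetry is assumed. Splitting a dictionary into its atoms gives the following lower bound.

**Theorem 2** *Let $S=(D,h)$ with $\|d_i\|\le1$ and $h(y)=\sum_i\phi(y_i)$, where $\phi$ is an even penalty. Let $X=Y+G$ and $c=K/N$. Then for every $a>0$*

$$\Pr\{L_S(X)\le Na\}\le e^{-NI_c(a)}, \tag{4}$$

*where*

$$I_c(a)=\sup_{\lambda\ge0}\Big\{\frac{1-c}{2}\ln(1+\lambda)-c\ln Ee^{-\lambda\ell(g)}-\lambda a\Big\}.$$

*If $c\le1$ is fixed, the atoms are orthonormal and $Y=0$, then the probability in (4) equals $e^{-NI_c(a)+o(N)}$ as $N\to\infty$.*

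By convex duality, adding atoms to a dictionary amounts to adding convex functions, or to intersecting convex sets. Theorem 1 is thus a correlation inequality, and the result behind it strengthens the Gaussian correlation inequality in two ways.

For $0<\rho<1$ let $U_\rho F(x)=EF(\rho x+\sqrt{1-\rho^2}\,G)$ be the Ornstein–Uhlenbeck operator. For $F\ge0$ put $\|F\|_p=(EF(G)^p)^{1/p}$ if $p\neq0$, and $\|F\|_0=\exp E\ln F(G)$.

**Theorem 3** *Let $0<\rho<1$, $p\in\mathbb R$ and $m\ge2$. The inequality*

$$\|U_\rho(F_1\cdots F_m)\|_p\ \ge\ \|U_\rho F_1\|_p\cdots\|U_\rho F_m\|_p \tag{5}$$

*holds for all even log-concave $F_j:\mathbb R^N\to[0,\infty)$ if and only if $p\ge1-\rho^{-2}$.*

Write $d(x,A)$ for the Euclidean distance from $x$ to $A$.

**Theorem 4** *Let $A_1,\dots,A_m\subseteq\mathbb R^N$ be closed, convex and symmetric about the origin, and let $A$ be their intersection. Then for every $\kappa>-1$*

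$$E_\kappa\big[\tfrac12d(G,A)^2\big]\le\sum_{j=1}^mE_\kappa\big[\tfrac12d(G,A_j)^2\big]. \tag{6}$$

*Moreover, if $G_1,\dots,G_m$ are independent copies of $G$, then for every $r>0$*

$$\Pr\{d(G,A)\le r\}\ \ge\ \frac1{e\sqrt N}\,\Pr\Big\{\sum_{j=1}^md(G_j,A_j)^2\le r^2\Big\}. \tag{7}$$

Royen's theorem [14] states that $\Pr\{G\in A\}\ge\prod_j\Pr\{G\in A_j\}$. It is the case $p=1$ of (5) and the limit $\kappa\to\infty$ of (6). Applied in a product space, it also gives (5) for positive integers $p$. Applying it to neighborhoods of the $A_j$ does not give (6) or (7), since a point can be close to every $A_j$ and far from $A$. Nakamura and Tsuji [9] extended Royen's theorem to centered sets, and [8] strengthens it in another direction.

The case $\kappa=0$ of (6) was recently obtained in [2, Corollary 4] from a theorem on common minorants in the convex order. We therefore regard the order $\lambda=0$ of Theorem 1 as essentially known. A bound on the mean does not determine the exponent in (4), which requires all positive orders. As far as we know, the results are new for $\lambda\ne0$, for $\kappa\neq0$, and for $p$ other than a positive integer.

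Our proof uses none of the known cases, so it also gives a short proof of Royen's theorem. We turn on the noise gradually and write the averaged loss at each time as the Moreau envelope of a convex function. This function solves a parabolic equation whose right-hand side depends only on the Hessian, and is subadditive in it. A sum of solutions is then a supersolution.

The change of variables is borrowed. In field theory it leads to Wetterich's equation for the effective action [15], and in one dimension it is the Legendre transform of the Parisi equation used in [4]. The use of a maximum principle to prove a Gaussian inequality follows Borell [1].

## 2 Applications and Examples

### 2.1 PCA and Ridge Penalties

For $h=0$, as in PCA, Theorem 1 reduces to the subadditivity of the rank. For $h(y)=\|y\|^2/2$ the loss is $\frac12\langle x,(I+DD^\top)^{-1}x\rangle$, and for $\lambda\neq0$

$$V_\lambda(S)=\frac1{2\lambda}\ln\frac{\det(I+DD^\top)}{\det\big(I+DD^\top/(1+\lambda)\big)} .$$

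In this case the theorem is an integrated form of the trace inequality in Lemma 2 below. The proof reduces every convex penalty to that same inequality.

### 2.2 Sparse Coding Methods

For $\phi(y)=\gamma|y|$ the function (3) equals $t^2/2$ if $|t|\le\gamma$, and $\gamma|t|-\gamma^2/2$ otherwise. Let $\lambda>0$ and $\tau=\gamma\sqrt{1+\lambda}$. Using $t^2/2\ge\ell(t)$ in the Gaussian density on $|t|>\gamma$, we find

$$\sqrt{1+\lambda}\;Ee^{-\lambda\ell(g)}\le1+e^{-\tau^2/2}/\tau .$$

By Theorem 2, with probability at least $1-\delta$, every $y\in\mathbb R^K$ satisfies

$$\|X-Dy\|^2+2\gamma\|y\|_1\ \ge\ \frac1\lambda\Big(N\ln(1+\lambda)-\frac{2K}{\tau}e^{-\tau^2/2}-2\ln\frac1\delta\Big).$$

This is informative for overcomplete dictionaries too. If $K\ge N$, the choice $\lambda=1$, $\gamma^2=\ln(10K/N)$ gives

$$\|X-Dy\|^2\ge\frac N2-2\ln\frac1\delta-2\sqrt{\ln(10K/N)}\,\|y\|_1 .$$

Theorem 2 also covers the elastic net and box constraints. For group penalties one applies Theorem 1 with one scheme per group. Since Theorem 1 needs no symmetry, it also applies to nonnegative codes, with $\sup_bEe^{-\lambda\ell(b+g)}$ in place of $Ee^{-\lambda\ell(g)}$ in the bound (4).

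### 2.3 Bounded Support and Bounded Density

The second example in [6] is, after rescaling, a vector $X$ whose density relative to the uniform distribution on the ball of radius $\sqrt N$ is at most $M$. On this ball, the ratio of the uniform density to the standard Gaussian density is at most $\Gamma(N/2+1)(2e/N)^{N/2}$. By Stirling's formula this is at most $3\sqrt N$. Every scheme as in Theorem 2 therefore satisfies

$$\Pr\{L_S(X)\le Na\}\le3M\sqrt N\,e^{-NI_c(a)} .$$

### 2.4 What Is Not Covered

Our results do not apply to $K$-means clustering or to hard sparsity constraints, and Theorem 1 is false without convexity. Take $N=1$, $D_1=D_2=1$, and restrict the two coefficients to $n\mathbb Z$ and $\sqrt2\,n\mathbb Z$. As $n\to\infty$, each scheme has $V_0\to0$. Their sum has loss identically zero, so it has $V_0=1/2$.

For $K>N$ we do not claim that the exponent in (4) is optimal. We also do not know whether the factor $e\sqrt N$ in (7) can be removed.

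## 3 Proofs

For $a>0$ let $q_a(x)=\|x\|^2/(2a)$. For $\theta,s>0$ and $p\in\mathbb R$ define

$$\begin{aligned}
Q_\theta u(x)&=\inf_z\{u(z)+q_\theta(x-z)\},\\
R_\theta u(z)&=\sup_x\{u(x)-q_\theta(x-z)\},\\
T_{s,p}u(x)&=E_p[u(x+\sqrt s\,G)],
\end{aligned}$$

and let $Q_0$, $R_0$ and $T_{0,p}$ be the identity. These operators preserve pointwise order, evenness and nonnegativity.

Let $\mathcal F$ be the set of lower semicontinuous convex functions $\mathbb R^N\to[0,\infty]$ which are not identically infinite. Let $\mathcal C_a$ be the set of convex $u:\mathbb R^N\to\mathbb R$ for which $q_a-u$ is also convex. These are the differentiable convex functions with $1/a$-Lipschitz gradient or, equivalently, those whose conjugate $u^*$ is $a$-strongly convex. The union $\mathcal C$ of the $\mathcal C_a$ is closed under addition.

We use two standard facts about the Moreau envelope $Q_\theta$ (see [7, 12]).

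**(M1)** $Q_\theta$ is a bijection from $\mathcal C_a$ onto $\mathcal C_{a+\theta}$, with inverse $R_\theta$. Bijectivity follows from $(Q_\theta f)^*=f^*+\theta\|\cdot\|^2/2$. The inequality $R_\theta Q_\theta f(z)\le f(z)$ is immediate, and $x=z+\theta\nabla f(z)$ gives equality.

**(M2)** If $f\in\mathcal F$, then $Q_{1/n}f\in\mathcal C_{1/n}$, and $Q_{1/n}f$ increases pointwise to $f$.

### 3.1 A Subadditive Flow

All our inequalities come from the following result.

**Theorem 5** *Let $\theta_0\ge0$, $s_1,\dots,s_k>0$ and $p_1,\dots,p_k\in\mathbb R$. Suppose that all the numbers $\theta_i=\theta_{i-1}+p_is_i$ are nonnegative. Put*

$$\mathcal T=T_{s_k,p_k}\cdots T_{s_1,p_1}Q_{\theta_0},\qquad\mathcal W=R_{\theta_k}\mathcal T .$$

*(i) For $f_1,\dots,f_m\in\mathcal F$ we have $\mathcal W(\sum_jf_j)\le\sum_j\mathcal Wf_j$ everywhere.*

*(ii) If $f\in\mathcal F$ is even, then $\mathcal Wf(0)=\mathcal Tf(0)$. Hence $f\mapsto\mathcal Tf(0)$ is subadditive on the even members of $\mathcal F$.*

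The proof needs two lemmas and a proposition.

**Lemma 1** *Let $a,s>0$ and $a+ps>0$. Let $u=q_a-v\in\mathcal C_a$ and put $r=a/(a+ps)$. Then*

$$T_{s,p}u(x)=q_{a+ps}(x)+\frac N{2p}\ln\frac1r-T_{rs,-p}v(rx), \tag{8}$$

*where for $p=0$ the middle term is read as $Ns/(2a)$. Moreover $T_{s,p}u\in\mathcal C_{a+ps}$.*

*Proof* The function $u$ lies above an affine function and below $q_a$ plus an affine function. Since $a+ps>0$, it follows that $T_{s,p}u$ is finite. For $p=0$ the identity is clear. For $p\ne0$, completing the square gives

$$Ee^{-pu(x+\sqrt sG)}=r^{N/2}e^{-pq_{a+ps}(x)}\,Ee^{pv(rx+\sqrt{rs}\,G)},$$

which is (8).

Each operator $T_{s,p}$ preserves convexity. This is obvious for $p=0$, and follows from Hölder's inequality for $p<0$. For $p>0$ it is Prékopa's theorem that marginals of log-concave functions are log-concave [11]. Thus $T_{s,p}u$ is convex. Since $v$ is convex, (8) shows that $q_{a+ps}-T_{s,p}u$ is convex as well. □

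The next lemma is an elementary case of Rotfel'd's inequality [13].

**Lemma 2** *For $\theta\ge0$ the function $\psi_\theta(A)=\operatorname{tr}\big(A(I+\theta A)^{-1}\big)$ is monotone and subadditive on positive semidefinite matrices, and $0\le\psi_\theta(A)\le\operatorname{tr}A$.*

*Proof* The bounds are clear, and so is the case $\theta=0$. For $\theta>0$ we have $\theta\psi_\theta(A)=N-\operatorname{tr}(I+\theta A)^{-1}$, which is monotone because inversion reverses the matrix order. For the same reason $C=(I+\theta A+\theta B)^{-1}$ lies below both $(I+\theta A)^{-1}$ and $(I+\theta B)^{-1}$. Hence

$$\psi_\theta(A+B)=\operatorname{tr}(AC)+\operatorname{tr}(BC)\le\psi_\theta(A)+\psi_\theta(B).\qquad\square$$

**Proposition 1** *Let $s>0$, and suppose that $\theta(t)=\theta+pt$ is nonnegative on $[0,s]$. For $f\in\mathcal C$ and $t\in[0,s]$ put $f^t=R_{\theta(t)}T_{t,p}Q_\theta f$.*

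*(i) If $f\in\mathcal C_a$, then $f^t\in\mathcal C_a$, $f^0=f$ and $T_{t,p}Q_\theta f=Q_{\theta(t)}f^t$.*

*(ii) The function $(t,z)\mapsto f^t(z)$ is continuous, and for $t>0$ it is smooth and satisfies*

$$\partial_tf^t=\tfrac12\,\psi_{\theta(t)}(\nabla^2f^t). \tag{9}$$

*(iii) For $f_1,f_2\in\mathcal C$ we have $(f_1+f_2)^s\le f_1^s+f_2^s$.*

*Proof* (i) Let $u_t=T_{t,p}Q_\theta f$. By (M1) and Lemma 1 we have $u_t\in\mathcal C_{a+\theta(t)}$. The claims follow from (M1).

(ii) For $p\ne0$ the function $e^{-pu_t}$ is a Gaussian convolution of $e^{-pu_0}$, and for $p=0$ the function $u_t$ is a Gaussian convolution of $u_0$. The growth bounds in the proof of Lemma 1 allow differentiation under the integral as long as $t>0$ and $a+\theta(t)>0$, hence slightly beyond $t=s$. So $u$ is smooth there, and the heat equation gives

$$\partial_tu_t=\tfrac12\Delta u_t-\tfrac p2\|\nabla u_t\|^2. \tag{10}$$

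As $t\to0$ we have $u_t\to u_0$ locally uniformly. These functions are convex and differentiable, so their gradients also converge locally uniformly. Thus $u$ and $\nabla u$ are continuous on $[0,s]\times\mathbb R^N$.

Consider the equation

$$x=z+\theta(t)\nabla u_t(x). \tag{11}$$

Its right-hand side is a contraction in $x$ with constant $\theta(t)/(a+\theta(t))$, which is bounded away from one on $[0,s]$. It therefore has a unique solution $x=x(t,z)$, which is continuous in $(t,z)$. By the implicit function theorem the solution is smooth for $t>0$.

If $\theta(t)>0$, then (11) identifies the maximizer in the strongly concave problem defining $R_{\theta(t)}u_t(z)$. If $\theta(t)=0$, it gives $x=z$. Writing $\eta=\nabla u_t(x)$, we have in both cases

$$f^t(z)=u_t(x)-\tfrac12\theta(t)\|\eta\|^2 .$$

This proves the stated regularity.

Now take differentials in $(t,z)$. From (11) we have $dx=dz+\theta(t)\,d\eta+p\eta\,dt$, so

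$$\begin{aligned}
df^t&=\partial_tu_t(x)\,dt+\langle\eta,dx\rangle-\tfrac p2\|\eta\|^2dt-\theta(t)\langle\eta,d\eta\rangle\\
&=\big(\partial_tu_t(x)+\tfrac p2\|\eta\|^2\big)dt+\langle\eta,dz\rangle .
\end{aligned}$$

Hence $\nabla f^t(z)=\eta$, and by (10) $\partial_tf^t(z)=\frac12\Delta u_t(x)$.

Finally, $\nabla u_t\big(z+\theta(t)\nabla f^t(z)\big)=\nabla f^t(z)$. Differentiating in $z$ gives $\nabla^2u_t(x)=H(I+\theta(t)H)^{-1}$ with $H=\nabla^2f^t(z)$. Taking the trace proves (9).

(iii) If $f\in\mathcal C_a$, then (i), (ii) and Lemma 2 give $0\le f^t-f\le Nt/(2a)$. The function $(f_1+f_2)^t-f_1^t-f_2^t$ is therefore bounded and continuous on $[0,s]\times\mathbb R^N$, and it vanishes at $t=0$. For $\varepsilon>0$ let

$$w(t,z)=(f_1+f_2)^t(z)-f_1^t(z)-f_2^t(z)-\varepsilon\big(\|z\|^2+(N+1)t\big).$$

Suppose that $w$ takes a positive value. Then it attains its maximum at a point with $t>0$. At this point $\partial_tw\ge0$ and

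$$\nabla^2(f_1+f_2)^t\preceq\nabla^2f_1^t+\nabla^2f_2^t+2\varepsilon I .$$

All three Hessians are positive semidefinite by (i), so Lemma 2 gives

$$\psi_{\theta(t)}\big(\nabla^2(f_1+f_2)^t\big)\le\psi_{\theta(t)}(\nabla^2f_1^t)+\psi_{\theta(t)}(\nabla^2f_2^t)+2\varepsilon N .$$

By (9) this implies $\partial_tw\le\varepsilon N-\varepsilon(N+1)<0$, a contradiction. Hence $w\le0$, and we let $\varepsilon\to0$. □

*Proof (Proof of Theorem 5)* (i) Let $\mathcal W_i=R_{\theta_i}T_{s_i,p_i}Q_{\theta_{i-1}}$. By Proposition 1, each $\mathcal W_i$ maps $\mathcal C$ into itself and is subadditive there, and on $\mathcal C$

$$T_{s_i,p_i}Q_{\theta_{i-1}}=Q_{\theta_i}\mathcal W_i .$$

It follows that on $\mathcal C$

$$\mathcal T=Q_{\theta_k}\mathcal W_k\cdots\mathcal W_1,\qquad\mathcal W=\mathcal W_k\cdots\mathcal W_1 . \tag{12}$$

A composition of order preserving subadditive maps is subadditive, so the claim holds on $\mathcal C$.

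For $f_j\in\mathcal F$ put $v_n=\sum_jQ_{1/n}f_j$. By (M2) these continuous functions increase to $v=\sum_jf_j$, and

$$\mathcal Wv_n\le\sum_j\mathcal WQ_{1/n}f_j\le\sum_j\mathcal Wf_j .$$

It remains to show that $\mathcal Wv_n$ increases to $\mathcal Wv$. The operators $T_{s,p}$ commute with increasing limits of nonnegative functions, by monotone convergence if $p\le0$ and dominated convergence if $p>0$. So does $R_\theta$, being a supremum.

For $Q_\theta$ with $\theta>0$, fix $x$ and let $\alpha=\lim_nQ_\theta v_n(x)$, so that $\alpha\le Q_\theta v(x)$. If $\alpha$ is finite, the sets $\{z:v_n(z)+q_\theta(x-z)\le\alpha\}$ are nonempty, compact and decreasing. A common point shows that $Q_\theta v(x)\le\alpha$. This proves (i).

(ii) We may assume $\theta_k>0$. By (12) and (M1), the function $\mathcal TQ_{1/n}f-q_{\theta_k}$ is concave. It is also even, so it is largest at the origin. Letting $n\to\infty$ as above gives $\mathcal Tf(x)-q_{\theta_k}(x)\le\mathcal Tf(0)$ for all $x$, with equality at $x=0$. □

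### 3.2 Limitations of Convex Coding

*Proof (Proof of Theorem 1)* For $S=(D,h)$ put $f_S(z)=h^*(D^\top z)$. Since $h\ge0=h(0)$, we have $f_S\in\mathcal F$ and $f_S(0)=0$. The conjugate of a separable sum is the sum of the conjugates, so

$$f_{S_1+\dots+S_m}=f_{S_1}+\dots+f_{S_m}. \tag{13}$$

Fenchel duality applies to (1), because the quadratic term is finite and continuous. It gives

$$L_S(x)=\sup_z\big\{\langle x,z\rangle-\tfrac12\|z\|^2-f_S(z)\big\}=q_1(x)-Q_1f_S(x).$$

In particular $L_S\in\mathcal C_1$.

Apply (8) with $a=s=1$, $p=\lambda$ and $r=1/(1+\lambda)$. Since $q_{1+\lambda}(b)=q_r(rb)$, we obtain

$$Nc_\lambda-E_\lambda[L_S(b+G)]=T_{r,-\lambda}Q_1f_S(rb)-q_r(rb).$$

Taking the supremum over $b$ yields

$$V_\lambda(S)=R_rT_{r,-\lambda}Q_1f_S(0).$$

This is $\mathcal Wf_S(0)$ for $k=1$, $\theta_0=1$, $s_1=r$ and $p_1=-\lambda$, because $\theta_1=1-\lambda r=r>0$. The inequality now follows from (13) and Theorem 5 (i). If $h$ is even, then so is $f_S$, and Theorem 5 (ii) shows that $b=0$ is optimal, as claimed in the introduction.

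Suppose the ranges are mutually orthogonal. Let $P_j$ be the projection onto the range of $D_j$, and let $P_0=I-\sum_jP_j$. The loss of the sum is then $\frac12\|P_0x\|^2+\sum_jL_{S_j}(P_jx)$. For $x=b+G$ these terms are independent, $E_\lambda$ is additive on independent sums, and the components of $b$ can be optimized separately. This gives equality. □

*Proof (Proof of Theorem 2)* The scheme $S$ is the sum of the schemes $(d_i,\phi)$. Since $\phi(ty)\le\phi(y)$ for $0\le t\le1$, extending $d_i$ to a unit vector can only decrease the loss of $(d_i,\phi)$. Theorem 1 and Example 2 therefore give

$$V_\lambda(S)\le K\big(c_\lambda-E_\lambda[\ell(g)]\big).$$

Substituting in (2), we get for $\lambda>0$

$$Ee^{-\lambda L_S(X)}\le(1+\lambda)^{-(N-K)/2}\big(Ee^{-\lambda\ell(g)}\big)^K . \tag{14}$$

Markov's inequality and optimization over $\lambda$ give (4).

For orthonormal atoms and $Y=0$, the loss has the distribution of $\sum_{i\le K}\ell(g_i)+\sum_{K<i\le N}g_i^2/2$ with independent standard normal $g_i$, so (14) is an equality. When $K/N$ is fixed, the terms can be grouped into independent, identically distributed blocks of fixed size. Cramér's theorem [3] then shows that the exponent in (4) is exact. □

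### 3.3 Correlation Inequalities

*Proof (Proof of Theorem 3)* Put $\theta=1-\rho^2+p\rho^2$. The condition on $p$ says that $\theta\ge0$.

Suppose first that $\theta\ge0$. If some $F_j$ vanishes almost everywhere, then (5) is trivial. Otherwise, after scaling and a change on a null set, we can write $F_j=e^{-f_j}$ with $f_j\in\mathcal F$ even and $f_j(0)=0$. For any such $f$,

$$-\ln\|U_\rho e^{-f}\|_p=T_{\rho^2,p}\,T_{1-\rho^2,1}f(0).$$

This is $\mathcal Tf(0)$ for $k=2$, with $\theta_0=0$, $\theta_1=1-\rho^2$ and $\theta_2=\theta$. Theorem 5 (ii) gives (5).

Now suppose that $\theta<0$, and let $F(x)=e^{-\beta\|x\|^2/2}$ with $\beta>0$. Then $U_\rho F$ is a positive multiple of

$$\exp\Big(-\frac{\beta\rho^2\|x\|^2}{2(1+\beta(1-\rho^2))}\Big).$$

Since $p<0$, we have $\|U_\rho F\|_p>0$ exactly when $1+\beta\theta>0$. For $\beta=3/(4|\theta|)$ this gives $\|U_\rho F\|_p>0$ and $\|U_\rho(F^2)\|_p=0$. So (5) fails with $F_1=F_2=F$ and all other $F_j$ equal to one. □

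*Proof (Proof of Theorem 4)* Let $f_j$ be zero on $A_j$ and infinite elsewhere. Then $Q_1f_j=d(\cdot,A_j)^2/2$ and $Q_1(\sum_jf_j)=d(\cdot,A)^2/2$. Inequality (6) is Theorem 5 (ii) for $\mathcal T=T_{1,\kappa}Q_1$, where $\theta_1=1+\kappa>0$.

For (7) we use the theorem of Eskenazis and Moschidis [5]. It states that for origin-symmetric convex sets $B,C\subseteq\mathbb R^N$ and $0\le\alpha\le1$,

$$\Pr\{G\in\alpha B+(1-\alpha)C\}^{1/N}\ge\alpha\Pr\{G\in B\}^{1/N}+(1-\alpha)\Pr\{G\in C\}^{1/N}.$$

Applied to neighborhoods of $A$, it shows that $\Pr\{d(G,A)\le r\}^{1/N}$ is concave in $r$. This function is also nondecreasing. Hence, if $\Phi(t)=\Pr\{d(G,A)^2/2\le t\}$, then $\Phi^{1/N}$ is concave and nondecreasing on $[0,\infty)$.

Let $t_0=r^2/2$. Since $\Phi(t_0)>0$, a supporting line at $t_0$ gives $\kappa\ge0$ such that

$$\Phi(t)^{1/N}\le\Phi(t_0)^{1/N}\big(1+\kappa(t-t_0)/N\big)\qquad\text{for all }t\ge0 .$$

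Taking $t=0$ shows that $\kappa t_0\le N$. If $\kappa=0$, then $\Phi(t_0)=1$ and (7) is trivial. Otherwise Markov's inequality, independence and (6) give

$$\begin{aligned}
\Pr\Big\{\sum_jd(G_j,A_j)^2\le r^2\Big\}
&\le e^{\kappa t_0}\prod_jEe^{-\kappa d(G,A_j)^2/2}\\
&\le e^{\kappa t_0}Ee^{-\kappa d(G,A)^2/2}\\
&=\kappa\int_0^\infty e^{-\kappa(t-t_0)}\Phi(t)\,dt\\
&\le\Phi(t_0)\int_{-N}^\infty e^{-v}\Big(1+\frac vN\Big)^Ndv
=\Phi(t_0)\,\frac{e^NN!}{N^N}.
\end{aligned}$$

Since $N!\le e\sqrt N\,(N/e)^N$, this proves (7). □
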